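# Optimal Guarantees for Strongly Convex Minimization over Split Equilibrium and Convex-Valued Fixed Point Problems without the Endpoint Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth, strongly convex function over those solutions of a split equilibrium problem that are common fixed points of finitely many multivalued mappings with closed, bounded and convex values in a Hilbert space. The endpoint condition is not assumed, so the feasible set may be nonconvex. For demicontractive mappings and for contractions, we construct hybrid steepest-descent schemes that attain an explicit trade-off between objective value and infeasibility at a cost independent of the dimension. Any better constant in the trade-off requires a number of evaluations exponential in the dimension.

In particular, the optimal approximation factor for the nearest fixed point of a convex-valued $k$-contraction is $1/\sqrt{1-k^2}$, whereas Nadler's iteration guarantees $(1+k)/(1-k)$. For fixed $k$, this factor is reached up to an error $\varepsilon$ with a number of evaluations polynomial in $1/\varepsilon$, of degree $O(1/\sqrt{1-k})$. In infinite dimensions, deterministic nearest-point methods need $\exp(\Omega(1/\sqrt{1-k}))$ evaluations to reach it, already when $\varepsilon$ is a suitable fixed power of $1-k$.

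**Key Words and Phrases:** Hybrid steepest descent method, split equilibrium problem, multivalued contraction, demicontractive multivalued mapping, endpoint condition, oracle complexity, Hilbert space.

**2020 Mathematics Subject Classification:** 47H04, 47H09, 47H10, 47J25, 90C26, 90C60.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $\Phi:\mathcal H\to\mathbb R$ be convex with derivative $\Phi'$, and let $S$ be a mapping on $\mathcal H$. Consider the problem

$$\text{minimize } \Phi(u)\ \text{ subject to } u\in Fix(S). \tag{1.1}$$

For nonexpansive $S$ and Lipschitz, $\Psi$-strongly monotone $\Phi'$, Yamada [20] solved (1.1) by the hybrid steepest-descent iteration

$$z_{n+1}=Sz_n-\alpha_n\Phi'(Sz_n).$$

Maingé [12] adapted this iteration to demicontractive mappings.

Equilibrium constraints [5] can be added as follows. Let $\mathcal H_2$ be another Hilbert space, let $\ell:\mathcal H\to\mathcal H_2$ be bounded and linear, and let $G_1,G_2$ be bifunctions on nonempty closed convex sets $\mathcal D\subseteq\mathcal H$ and $\mathcal Q\subseteq\mathcal H_2$. Write $EP(G)$ for the set of $u$ such that $G(u,v)\ge0$ for all $v$. The split equilibrium problem (SEP) has the solution set

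$$\Omega=\{u\in EP(G_1):\ell u\in EP(G_2)\}.$$

Arfat, Khan and Kumam [1] (see also [2]) asked whether hybrid steepest descent can minimize $\Phi$ over

$$\Pi=\Omega\cap\bigcap_{j=1}^N Fix(S_j) \tag{1.2}$$

when the $S_j$ are multivalued.

The usual tool for such problems is the *endpoint condition*: $S(u)=\{u\}$ for all $u\in Fix(S)$. It enters [1] through the estimate (2.4) there; see also [10]. Combined with demicontractivity in the Hausdorff metric, it makes every selection of $S$ a single-valued demicontractive mapping with the same fixed points. Another approach puts the hypothesis on the best approximation operator instead of on $S$ [18]. Neither covers general multivalued contractions in the sense of Nadler [13]. Indeed, a contraction satisfying the endpoint condition has only one fixed point.

Without these assumptions, much less is known. For a $k$-contraction, Nadler's iteration started at $z$ finds a fixed point within the distance

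$$\frac{d(z,Sz)}{1-k}\le\frac{1+k}{1-k}\,d(z,Fix(S)). \tag{1.3}$$

The distance estimates for one-sided Lipschitz inclusions in [4, 17], applied to $S-I$, give the same bound. The recent complexity study [19] concerns finding some fixed point, with no objective. This leaves the following question.

*What is the best guarantee for minimization over (1.2) that an iterative scheme can give without the endpoint condition, at a cost independent of the dimension?*

We answer it for two classes of convex-valued mappings. Suppose that a ball meeting $\Pi$ is known, and let $\Phi^*$ be the infimum of $\Phi$ over the part of $\Pi$ in this ball. Our schemes return a point $z$ whose SEP residual is at most $\varepsilon$. For $\eta$-demicontractive mappings it satisfies

$$\Phi(z)+\frac{\Psi(1-\eta)}2\max_j d(z,S_jz)^2\le\Phi^*+\varepsilon. \tag{1.4}$$

For $k$-contractions we also obtain points $x_j$ with $d(x_j,S_jx_j)\le\varepsilon$ and

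$$\Phi(z)+\frac{\Psi(1-k^2)}{2k^2}\max_j\|x_j-z\|^2\le\Phi^*+\varepsilon. \tag{1.5}$$

Thus $z$ can be far from feasible for the $S_j$ only to the extent that its value lies below the optimum. Neither coefficient can be increased without exponential cost in the dimension, even by randomized methods that see the whole set $S(x)$.

For one contraction, (1.5) replaces the factor in (1.3) by the optimal factor $1/\sqrt{1-k^2}$. For nonconvex values, we show that the factor in (1.3) cannot be improved.

The main work is in (1.5). It uses an explicit multiscale substitute for Browder's implicit approximants [6], analyzed through a new inequality for Lipschitz multivalued mappings (Lemma 3.1). Averaging over nested time blocks is an idea from swap-regret minimization and calibration [8, 9, 15, 16]. The outer descent estimate follows Zinkevich [21], and the lower bounds use the hidden-direction technique of Nemirovsky and Yudin [14].

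Section 2 presents the schemes and auxiliary results. Section 3 proves (1.4) and (1.5). Section 4 gives the examples that establish optimality.

## 2. Preliminaries

Let $\mathcal{CC}(\mathcal H)$ be the family of nonempty, closed, bounded and convex subsets of $\mathcal H$, with the Hausdorff metric $d_H$. Let $\mathcal P_C$ be the metric projection onto $C$. For $S:\mathcal H\to\mathcal{CC}(\mathcal H)$, put $Fix(S)=\{u:u\in Su\}$ and

$$A(x)=x-\mathcal P_{Sx}x.$$

Then $\|A(x)\|=d(x,Sx)$, and the projection inequality gives

$$\langle A(x),x-y\rangle\ge\|A(x)\|^2\quad\text{for all }y\in Sx. \tag{2.1}$$

Our schemes use $S$ only through evaluations of $A$.

**Definition 2.1.** The mapping $S$ is *$k$-Lipschitz* if $d_H(Sx,Sy)\le k\|x-y\|$ for all $x,y$. It is then a *$k$-contraction* if $0<k<1$, and *nonexpansive* if $k=1$. As in [1], $S$ is *$\eta$-demicontractive*, where $0\le\eta<1$, if $Fix(S)\neq\emptyset$ and

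$$d(u,Sx)^2\le\|x-u\|^2+\eta\,d(x,Sx)^2\quad\text{for all }x\in\mathcal H,\ u\in Fix(S).$$

**Definition 2.2.** A pair $(q,\omega)\in\mathcal H\times[0,\infty)$ is a *cut* for a set $F$ at $z$ if

$$\omega\le\|z-u\|^2+2\langle q,z-u\rangle\quad\text{for all }u\in F. \tag{2.2}$$

Equivalently, $F$ misses the open ball with center $z+q$ and radius $(\|q\|^2+\omega)^{1/2}$.

**Assumption 2.3.** Each bifunction $G$ satisfies $G(x,x)=0$ and $G(x,y)+G(y,x)\le0$. It is upper semicontinuous along segments in its first argument, and convex and lower semicontinuous in its second.

For $\rho>0$, let $T^G_\rho x$ be the point $z$ of the underlying convex set such that $G(z,y)+\rho^{-1}\langle y-z,z-x\rangle\ge0$ for all $y$ in that set. Under Assumption 2.3, $T^G_\rho$ is everywhere defined, single-valued and firmly nonexpansive, and $Fix(T_\rho^G)=EP(G)$ [7]. Put

$$U=T^{G_1}_\rho\big(I-\hbar\,\ell^*(I-T^{G_2}_\rho)\ell\big).$$

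We work under the following conditions:

(C1) $G_1,G_2$ satisfy Assumption 2.3, $\rho,\hbar>0$, and $\hbar\|\ell\|^2\le1$;

(C2) $S_j:\mathcal H\to\mathcal{CC}(\mathcal H)$ for $j=1,\dots,N$;

(C3) $\Pi$ meets the closed ball $\mathcal B$ with given center $z_0$ and radius $R>0$;

(C4) $\Phi'$ is $L$-Lipschitz and $\Psi$-strongly monotone, where $\Psi>0$.

Set $\Phi^*=\inf\Phi(\Pi\cap\mathcal B)$. Since $\Phi$ is coercive, $\Phi^*=\inf\Phi(\Pi)$ when $R$ is large enough. The number $\Gamma=\|\Phi'(z_0)\|+LR$ bounds $\|\Phi'\|$ on $\mathcal B$.

**The outer scheme.** Fix $\alpha>0$ and an integer $K\ge1$. For $n=0,\dots,K-1$, take a cut $(q_n,\omega_n)$ for $\Pi$ at $z_n$ and set

$$\begin{cases}y_n=z_n-\alpha\big(\Phi'(z_n)+\Psi q_n\big),\\ z_{n+1}=\mathcal P_{\mathcal B}Uy_n.\end{cases} \tag{2.3}$$

Return $(z,\omega)=(z_n,\omega_n)$ for an index $n$ that minimizes

$$\Theta_n=\Phi(z_n)+\frac\Psi2\omega_n+\frac1{4\alpha}\|y_n-Uy_n\|^2.$$

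**The inner scheme.** This scheme will supply cuts for a $k$-Lipschitz mapping, $0<k\le1$. Put $\nu=\sqrt{1-k^2}$ and $\theta=1/40$, and define

$$\tau_{-1}=0,\qquad\tau_0=\theta^2,\qquad\beta_h=\sqrt{1+\tfrac12\nu^2\tau_h}\ \ (h\ge-1),\qquad\tau_{h+1}=\tau_h+\theta\beta_h\sqrt{\tau_h}\ \ (h\ge0).$$

Fix an integer $M\ge0$ and let $m=2M+1$. For $0\le l\le m$ and $h=\min\{l,m-l\}$, put

$$s_l=\tau_h-\tau_{h-1},\qquad b_l=\beta_{h-1},\qquad\Lambda_l=s_0+\dots+s_l,\qquad\Lambda=\Lambda_m=2\tau_M.$$

Partition $\{0,\dots,2^m-1\}$ into consecutive intervals of length $2^l$, called *$l$-blocks*. Given $z\in\mathcal H$, compute successively

$$x(i)=z-\sum_{l=0}^m s_l\,\bar p_l(i),\qquad p(i)=A(x(i)),\qquad i=0,\dots,2^m-1. \tag{2.4}$$

Here $\bar p_l(i)$ is the mean of $p$ over the $l$-block immediately before the one containing $i$, and is $0$ if there is no such block. The scheme is therefore explicit. Return

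$$\omega=\frac1{2^mk^2}\sum_i\Big(\nu^2\|x(i)-z\|^2+\Lambda\|p(i)\|^2\Big),\qquad q=\frac1{2^m}\sum_i\Big(x(i)-z+\frac\Lambda{k^2}p(i)\Big),$$

together with a point $\hat x=x(i)$ whose summand in $\omega$ is smallest. Thus

$$\nu^2\|\hat x-z\|^2+\Lambda\,d(\hat x,S\hat x)^2\le k^2\omega. \tag{2.5}$$

The first of our auxiliary lemmas is standard; see [3] for the facts on firmly nonexpansive mappings that it uses.

**Lemma 2.4.** *Assume (C1) and $\Omega\ne\emptyset$. Then $U$ is nonexpansive, $Fix(U)=\Omega$, and*

$$\|Ux-u\|^2\le\|x-u\|^2-\tfrac12\|x-Ux\|^2\quad\text{for all }x\in\mathcal H,\ u\in\Omega.$$

*Proof.* The mapping $C=I-T_\rho^{G_2}$ is firmly nonexpansive. Since $\hbar\|\ell\|^2\le1$, so are $\hbar\ell^*C\ell$ and $U_0=I-\hbar\ell^*C\ell$. Both $U_0$ and $T_\rho^{G_1}$ fix each $u\in\Omega$, so

$$\|Ux-u\|^2\le\|x-u\|^2-\|x-U_0x\|^2-\|U_0x-Ux\|^2.$$

This implies the stated inequality. If $Ux=x$, it also gives $x=U_0x=T_\rho^{G_1}x$. Then $\|C\ell x\|^2\le\langle\ell^*C\ell x,x-u\rangle=0$, so $x\in\Omega$. ∎

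**Lemma 2.5.** *Assume (C1)–(C4) and $\|q_n\|\le\bar q$ for all $n$. Given $\varepsilon>0$, put*

$$V=\Gamma+\Psi\bar q,\qquad K=\big\lceil\max\{(RV/\varepsilon)^2,(6R/\varepsilon)^4\}\big\rceil,\qquad\alpha=\frac R{V\sqrt K}. \tag{2.6}$$

*Then the output of (2.3) satisfies*

$$\Phi(z)+\frac\Psi2\omega\le\Phi^*+\varepsilon,\qquad\|z-Uz\|\le\varepsilon,\qquad\Psi\omega\le6RV.$$

*Proof.* Let $u\in\Pi\cap\mathcal B$. Strong convexity and (2.2) give

$$\langle\Phi'(z_n)+\Psi q_n,z_n-u\rangle\ge\Phi(z_n)-\Phi(u)+\frac\Psi2\omega_n.$$

By Lemma 2.4,

$$\|z_{n+1}-u\|^2\le\|z_n-u\|^2-2\alpha\big(\Theta_n-\Phi(u)\big)+\alpha^2V^2.$$

Summing and taking the infimum over $u$, we get $\min_n\Theta_n\le\Phi^*+RV/\sqrt K$. This proves the first claim.

Since $\Phi^*-\Phi(z_n)\le2R\Gamma$, the selected index satisfies

$$\frac\Psi2\omega_n+\frac1{4\alpha}\|y_n-Uy_n\|^2\le3RV.$$

This proves the third claim, and it also gives

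$$\|z_n-Uz_n\|\le\|y_n-Uy_n\|+2\alpha V\le(\sqrt{12}+2)RK^{-1/4}\le\varepsilon.\qquad∎$$

**Lemma 2.6.** *For $0\le l,j\le m$, the parameters of (2.4) satisfy:*

(i) $s_l\le\theta b_l\sqrt{\Lambda_l}$;

(ii) $b_l^2\le1+\nu^2\Lambda_l(1-\Lambda_l/\Lambda)$;

(iii) $b_m=1$ *and* $b_l\le2^{|l-j|/6}b_j$;

(iv) $800\Lambda\ge\max\{(1+\theta\nu/\sqrt2)^M,\ (m/6)^2\}$.

*Proof.* Let $h=\min\{l,m-l\}$. If $l\le M$, then $\Lambda_l=\tau_h\le\Lambda/2$. If $l>M$, then $\Lambda_l\ge\Lambda/2$ and $\Lambda-\Lambda_l=\tau_{h-1}$. In both cases $\Lambda_l\ge\tau_h$ and $\Lambda_l(1-\Lambda_l/\Lambda)\ge\tau_{h-1}/2$. This gives (i) and (ii).

The recursion implies $\beta_h^2\le\beta_{h+1}^2\le(1+\theta)\beta_h^2$, and this holds for $h=-1$ too. Since $1+\theta\le2^{1/3}$, (iii) follows.

Finally, for $h\ge0$ we have $\tau_{h+1}\ge(1+\theta\nu/\sqrt2)\tau_h$. Since $\sqrt{\tau_h}\ge\theta$, we also have $\sqrt{\tau_{h+1}}\ge\sqrt{\tau_h}+\theta/3$. As $2\theta^2=1/800$, these give (iv). ∎

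## 3. Convergence Analysis

We first show that (2.4) produces a cut. For sequences $f,g:\{0,\dots,2^m-1\}\to\mathcal H$, we use the inner product $\langle f,g\rangle=2^{-m}\sum_i\langle f(i),g(i)\rangle$ and its norm. Vectors are identified with constant sequences.

Let $E_l$ replace a sequence by its means on the $l$-blocks. Put $\Delta_l=E_l-E_{l+1}$ for $l<m$, and $\Delta_m=E_m$. The $\Delta_l$ are mutually orthogonal projections, and $E_l=\sum_{j\ge l}\Delta_j$. For $t>0$ and vectors or sequences $a,p$, put

$$B_t(a,p)=\langle p,a\rangle+\frac1{2t}\|a\|^2+\frac{k^2t}2\|p\|^2.$$

The selection $x\mapsto\mathcal P_{Sx}x$ need not be Lipschitz. The following inequality compensates for this.

**Lemma 3.1.** *Let $S:\mathcal H\to\mathcal{CC}(\mathcal H)$ be $k$-Lipschitz, let $u\in Fix(S)$, and let $0<t_0\le\dots\le t_m$. For every sequence $x$, with $p(i)=A(x(i))$, we have*

$$\|p\|^2\le\sum_{l=0}^mB_{t_l}\big(\Delta_l(x-u),\Delta_lp\big). \tag{3.1}$$

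*Proof.* For $a,v\in\mathcal H$, define

$$W_t(a,v)=\inf_{X\in\mathcal H,\ Y\in SX}\Big\{\langle v,a-Y\rangle+\frac1{2t}\|X-a\|^2+\frac{k^2t}2\|v\|^2\Big\}.$$

We establish three properties of $W_t$.

(a) $W_t(a,A(a))\ge\|A(a)\|^2$. Indeed, every $Y\in SX$ lies within $k\|X-a\|$ of $Sa$. By (2.1),

$$\langle A(a),a-Y\rangle\ge\|A(a)\|^2-k\|A(a)\|\,\|X-a\|,$$

and the arithmetic–geometric mean inequality finishes the argument.

(b) $W_t\le W_{t+s}$ for $s>0$. Given $Y\in SX$, put

$$w=\frac{X-a}{t+s},\qquad X'=a+tw,\qquad Y'=\mathcal P_{SX'}Y.$$

Then $\|Y-Y'\|\le ks\|w\|$, so $\langle v,Y-Y'\rangle\le\frac s2\|w\|^2+\frac{k^2s}2\|v\|^2$. Hence the expression in braces at $(X',Y',t)$ is at most its value at $(X,Y,t+s)$.

(c) The expression in braces is quadratic in $(a,v)$, with homogeneous quadratic part $B_t$. Therefore

$$W_t(a,v)\ge\tfrac12W_t(a+a',v+v')+\tfrac12W_t(a-a',v-v')-B_t(a',v').$$

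Now let $w_l$ be the mean over $i$ of $W_{t_l}\big((E_lx)(i),(E_lp)(i)\big)$. By (a), $w_0\ge\|p\|^2$. Applying (c) to the two halves of each $(l+1)$-block, and then (b), we get

$$w_{l+1}\ge w_l-B_{t_l}(\Delta_lx,\Delta_lp)\qquad(l<m).$$

The choice $X=Y=u$ gives $w_m\le B_{t_m}(E_mx-u,E_mp)$. Since $\Delta_lu=0$ for $l<m$, these inequalities add up to (3.1). ∎

The next lemma controls the error caused by using past blocks in (2.4).

**Lemma 3.2.** *Let $x,p$ be generated by (2.4). Put $a_j=\Delta_j(x-z)$, $p_j=\Delta_jp$ and $e_j=a_j+\Lambda_jp_j$. Then*

$$\sum_{j=0}^m\frac{\|e_j\|^2}{\Lambda_j}\le\sum_{j=0}^mb_j^2\|p_j\|^2\qquad\text{and}\qquad\|e_m\|\le\sqrt\Lambda\,\|p\|. \tag{3.2}$$

*Proof.* Let $(R_lf)(i)=f(i-2^l)$, with the value $0$ when $i<2^l$. Then (2.4) reads $x-z=-\sum_ls_lR_lE_lp$. Since $R_l$ preserves the range of $E_l$,

$$e_j=\sum_{l\le j}s_l\sum_{j'\ge l}\Delta_j(I-R_l)p_{j'}. \tag{3.3}$$

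Let $f$ be constant on $j'$-blocks and $g$ constant on $j$-blocks, where $j,j'\ge l$. We claim that

$$|\langle(I-R_l)f,g\rangle|\le2\cdot2^{-(j-l)/2}\,2^{-(j'-l)/2}\|f\|\,\|g\|. \tag{3.4}$$

Suppose that $j'\ge j$. Then $(I-R_l)f$ is supported on the first $2^l$ positions of each $j'$-block, and its norm is at most $2\cdot2^{-(j'-l)/2}\|f\|$. The restriction of $g$ to these positions has norm at most $2^{-(j-l)/2}\|g\|$. This proves (3.4) in this case. If $j'<j$, apply the same argument to $(I-R_l^*)g$, using the last $2^l$ positions of each $j$-block.

By (3.3), (3.4) and Lemma 2.6(i),

$$\frac{\|e_j\|}{\sqrt{\Lambda_j}}\le2\theta\sum_{l\le j}2^{-(j-l)/2}\,b_l\sum_{j'\ge l}2^{-(j'-l)/2}\|p_{j'}\|. \tag{3.5}$$

Insert $b_l\le2^{(j'-l)/6}b_{j'}$. The right side is then bounded by two successive convolutions of the sequence $(b_{j'}\|p_{j'}\|)$. Since

$$2\theta\Big(\sum_{i\ge0}2^{-i/2}\Big)\Big(\sum_{i\ge0}2^{-i/3}\Big)\le2\theta\cdot\tfrac72\cdot5<1,$$

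Young's inequality gives the first claim. For the second, take $j=m$ in (3.5), use $b_l\le2^{(m-l)/6}$ and $\|p_{j'}\|\le\|p\|$, and apply the same numerical bound. ∎

**Lemma 3.3.** *Let $S:\mathcal H\to\mathcal{CC}(\mathcal H)$ be $k$-Lipschitz, where $0<k\le1$, and let $Fix(S)\neq\emptyset$. Then the pair $(q,\omega)$ returned by (2.4) is a cut for $Fix(S)$ at $z$. Moreover, with $\delta=d(z,Fix(S))$,*

$$\sqrt\omega\le4\delta/k,\qquad\|q\|\le5\delta/k^2.$$

*Proof.* Define $t_j$ by $1/t_j=1/\Lambda_j-\nu^2/\Lambda$. These numbers are positive and increasing, with $t_j\ge\Lambda_j$ and $t_m=\Lambda/k^2$. By Lemma 2.6(ii),

$$\Lambda_j-k^2t_j=\nu^2t_j(1-\Lambda_j/\Lambda)\ge b_j^2-1.$$

Completing the square gives

$$2B_{t_j}(a_j,p_j)+\frac{\nu^2}\Lambda\|a_j\|^2=\frac{\|e_j\|^2}{\Lambda_j}-(\Lambda_j-k^2t_j)\|p_j\|^2.$$

Summing over $j$ and using (3.2), we obtain

$$2\sum_jB_{t_j}(a_j,p_j)\le\|p\|^2-\frac{\nu^2}\Lambda\|x-z\|^2. \tag{3.6}$$

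Let $u\in Fix(S)$. Since $q=a_m+t_mp_m$,

$$2B_{t_m}(a_m+z-u,p_m)=2B_{t_m}(a_m,p_m)+\frac{k^2}\Lambda\big(\|z-u\|^2+2\langle q,z-u\rangle\big).$$

Substituting this identity and (3.6) into (3.1) yields

$$k^2\omega=\nu^2\|x-z\|^2+\Lambda\|p\|^2\le k^2\big(\|z-u\|^2+2\langle q,z-u\rangle\big).$$

Thus $(q,\omega)$ is a cut.

Next, $k^2q=e_m-\nu^2a_m$. By (3.2),

$$k^2\|q\|\le\sqrt\Lambda\,\|p\|+\nu\|x-z\|\le k\sqrt{2\omega}.$$

The cut inequality now gives $\omega\le\delta^2+2\delta\sqrt{2\omega}/k$. Hence $\sqrt\omega\le(\sqrt2+\sqrt3)\delta/k$, and both bounds follow. ∎

We can now prove the main results. Write $A_j(x)=x-\mathcal P_{S_jx}x$.

**Theorem 3.4.** *Assume (C1)–(C4), let each $S_j$ be $\eta$-demicontractive, and let $\varepsilon>0$. In (2.3), take*

$$q_n=A_j(z_n),\qquad\omega_n=(1-\eta)\|A_j(z_n)\|^2,$$

*where $j$ maximizes $\|A_j(z_n)\|$. Use the parameters (2.6) with $\bar q=6R/(1-\eta)$. After $NK$ evaluations of the $A_j$, the output satisfies $\|z-Uz\|\le\varepsilon$ and (1.4).*

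*Proof.* Let $u\in Fix(S_j)$ and $r=\|q_n\|$. Applying (2.1) with $y=\mathcal P_{S_jz_n}u$, we get

$$2r^2\le2\langle q_n,z_n-u\rangle+r^2+d(u,S_jz_n)^2\le2\langle q_n,z_n-u\rangle+\|z_n-u\|^2+(1+\eta)r^2.$$

So $(q_n,\omega_n)$ is a cut for $\Pi$. The same inequality gives $r\le3\|z_n-u\|/(1-\eta)$. Choosing $u\in\Pi\cap\mathcal B$ shows that $r\le\bar q$, and Lemma 2.5 applies. ∎

**Theorem 3.5.** *Assume (C1)–(C4), let each $S_j$ be a $k$-contraction, and let $\varepsilon>0$. Use the parameters (2.6) with $\bar q=10R/k^2$, and take the least $M$ such that*

$$\Lambda\ge\Lambda_*:=\max\{1,\ 6RV/(\Psi\varepsilon^2)\}.$$

*At each step of (2.3), run (2.4) at $z_n$ for every $S_j$, and use the pair $(q,\omega)$ with the largest $\omega$. Let $z$ be the output, and let $x_j$ be the point $\hat x$ computed for $S_j$ at the selected step. Then*

$$\|z-Uz\|\le\varepsilon,\qquad\max_jd(x_j,S_jx_j)\le\varepsilon,$$

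*and (1.5) holds. The scheme uses $K$ evaluations each of $\Phi$, $\Phi'$ and $U$, and at most*

$$8NK\,(800\Lambda_*)^{80/\sqrt{1-k^2}}$$

*evaluations of the $A_j$.*

*Proof.* Since $z_n\in\mathcal B$, we have $d(z_n,Fix(S_j))\le2R$. By Lemma 3.3, the chosen pairs are cuts for $\Pi$ with $\|q_n\|\le\bar q$. Hence Lemma 2.5 applies. By (2.5), for every $j$,

$$\frac{1-k^2}{k^2}\|x_j-z\|^2\le\omega,\qquad d(x_j,S_jx_j)^2\le\frac\omega\Lambda\le\frac{6RV}{\Psi\Lambda}\le\varepsilon^2.$$

This proves the stated inequalities.

By Lemma 2.6(iv), $M\le1+\ln(800\Lambda_*)/\ln(1+\theta\nu/\sqrt2)$. The inequality $\ln(1+y)\ge y/(1+y)$ gives $\ln(1+\theta\nu/\sqrt2)\ge\nu/57.6$. Since $57.6\ln4<80$, each inner run uses $2^{2M+1}\le8(800\Lambda_*)^{80/\nu}$ evaluations. ∎

**Corollary 3.6.** *In Theorem 3.5, let $N=1$ and $\Omega=\mathcal H$. Write $S=S_1$, $x=x_1$ and $\Phi_0=\min_{\mathcal H}\Phi$. Then*

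$$\Phi(x)-\Phi_0\le\Big(1+\frac L\Psi\cdot\frac{k^2}{1-k^2}\Big)(\Phi^*-\Phi_0+\varepsilon). \tag{3.7}$$

*The iteration $v_0=x$, $v_{n+1}=\mathcal P_{Sv_n}v_n$ converges strongly to a point $\bar x\in Fix(S)$ with $\|\bar x-x\|\le\varepsilon/(1-k)$. In particular, if $\Phi=\frac12\|\cdot-z_0\|^2$, then*

$$\|\bar x-z_0\|\le\sqrt{\frac{d(z_0,Fix(S))^2+2\varepsilon}{1-k^2}}+\frac\varepsilon{1-k}.$$

*Proof.* The descent lemma and the bound $\|\Phi'(z)\|^2\le2L(\Phi(z)-\Phi_0)$ give

$$\Phi(x)-\Phi_0\le\Big(\sqrt{\Phi(z)-\Phi_0}+\sqrt{L/2}\,\|x-z\|\Big)^2.$$

The Cauchy–Schwarz inequality and (1.5) now give (3.7). As in [13], $d(v_{n+1},Sv_{n+1})\le k\,d(v_n,Sv_n)$. This gives convergence to a fixed point and the bound on $\|\bar x-x\|$. ∎

The inner scheme also yields a residual bound for nonexpansive mappings, with no bounded domain or range.

**Corollary 3.7.** *Let $S:\mathcal H\to\mathcal{CC}(\mathcal H)$ be nonexpansive with $Fix(S)\ne\emptyset$. After $2^m$ evaluations, (2.4) returns a point $\hat x$ with*

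$$d(\hat x,S\hat x)\le\frac{700}m\,d(z,Fix(S)).$$

*Proof.* By (2.5) and Lemma 3.3, $d(\hat x,S\hat x)\le4\,d(z,Fix(S))/\sqrt\Lambda$. Apply Lemma 2.6(iv). ∎

## 4. Examples and Results

In this section $N=1$ and $\Omega=\mathcal H$, so every obstruction comes from a single multivalued mapping. Put $c=k/\sqrt{1-k^2}$ and $t_+=\max\{t,0\}$.

**Example 4.1.** Let $\mathcal H=\mathbb R\times\mathbb R^d$ with $d\ge2$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. Fix $w\in(0,1)$ and a unit vector $h\in\mathbb R^d$. For $x=(s,\xi)$, put $\phi=\min\{w,\|\xi-h\|\}$.

(a) Define

$$S_h(x)=\{s+r\}\times\mathbb B,\qquad r=\frac{\sqrt{s^2+(1-\eta)\phi^2}-s}{1-\eta}.$$

Then $(1-\eta)r^2+2rs=\phi^2$ and $0\le r\le d(x,S_hx)$. Also $Fix(S_h)=[0,\infty)\times\{h\}$. For $u=(s',h)$ with $s'\ge0$,

$$d(u,S_hx)^2=(s+r-s')^2\le(s-s')^2+\phi^2+\eta r^2.$$

So $S_h$ is $\eta$-demicontractive. It is also Lipschitz, and it is nonexpansive when $\eta=0$.

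(b) Define $S_h(x)=\{k\sqrt{s^2+\phi^2}\}\times\mathbb B$. This is a $k$-contraction with the fixed point $(0,h)$.

In both cases, $S_h(x)$ does not depend on $h$ as long as $\|\xi-h\|\ge w$.

In the next theorem, a method may be adaptive and randomized. It knows $\Phi$ and all parameters, and each evaluation reveals the entire set $S(x)$.

**Theorem 4.2.** *Fix $\gamma>1$, $\eta\in[0,1)$, $k\in(0,1)$ and $L\ge\Psi>0$. Take $z_0=0$ and $R=1$. Consider any one of the following requirements on an output $x$:*

(i) *for $\eta$-demicontractive $S$,*
$$\Phi(x)+\gamma\frac{\Psi(1-\eta)}2d(x,Sx)^2\le\Phi^*+\varepsilon;$$

(ii) *for a $k$-contraction $S$, $d(x,Sx)\le\varepsilon$ and, for some $z$,*
$$\Phi(z)+\gamma\frac\Psi{2c^2}\|x-z\|^2\le\Phi^*+\varepsilon;$$

(iii) *for a $k$-contraction $S$, $d(x,Sx)\le\varepsilon$ and*
$$\gamma\,(\Phi(x)-\Phi_0)\le(1+c^2L/\Psi)(\Phi^*-\Phi_0+\varepsilon).$$

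*There are $\varepsilon>0$ and $w\in(0,1)$ with the following property. For every $d\ge2$, there is a quadratic $\Phi$ on $\mathbb R^{d+1}$ satisfying (C4) such that every method using at most $n$ evaluations meets the requirement with probability at most $(n+1)w^{d-1}$ on some mapping of Example 4.1.*

*Proof.* Choose $h$ uniformly on the unit sphere. For fixed $\xi$, the event $\|\xi-h\|<w$ has probability at most $w^{d-1}$. Indeed, the corresponding cap lies on the boundary of a convex body contained in a ball of radius $w$, and surface area is monotone on convex bodies.

Run the method on the mapping obtained by setting $\phi\equiv w$. With probability at least $1-(n+1)w^{d-1}$, all its queries and its output satisfy $\|\xi-h\|\ge w$. In that event its run on $S_h$ is identical. By averaging over $h$, it suffices to show that every output $x=(s,\xi)$ with $\phi=w$ fails.

Take

$$\Phi(s,\xi)=\frac{L_0}2(s+\lambda)^2+\frac\Psi2\|\xi\|^2,$$

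with $L_0=\Psi$ in (i) and (ii), and $L_0=L$ in (iii). Then $\Phi_0=0$, and the fixed point $(0,h)$ gives $2\Phi^*\le L_0\lambda^2+\Psi$.

*Case (i).* Let $\lambda=w/\sqrt{1-\eta}$. This is the value of $r$ at $s=0$. Since $r$ decreases in $s$, we have $s(\lambda-r)\ge0$. Therefore

$$(s+\lambda)^2+(1-\eta)r^2=\lambda^2+w^2+s^2+2s(\lambda-r)\ge\lambda^2+w^2+s^2.$$

Also $w^2\le s^2+2r^2$. With $\delta=\min\{1,(\gamma-1)(1-\eta)/2\}$, we get

$$(s+\lambda)^2+\gamma(1-\eta)r^2\ge\lambda^2+(1+\delta)w^2.$$

This contradicts (i) when $w$ is close to $1$ and $\varepsilon$ is small.

In the other two cases, $s\mapsto k\sqrt{s^2+w^2}$ is a $k$-contraction with fixed point $cw$. Hence $d(x,Sx)\le\varepsilon$ implies $s\ge\sigma:=cw-\varepsilon/(1-k)$. Note that $\sigma\to c$ as $w\to1$ and $\varepsilon\to0$.

*Case (ii).* Let $\lambda=1/c$. Minimizing over $z$ shows that the left side of (ii) is at least

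$$\frac\Psi2\cdot\frac{(\sigma+\lambda)^2}{1+c^2/\gamma}\ \longrightarrow\ \frac\Psi2(1+\lambda^2)\frac{1+c^2}{1+c^2/\gamma}>\frac\Psi2(1+\lambda^2).$$

*Case (iii).* Let $\lambda=\Psi/(Lc)$. Then

$$2\Phi(x)\ge L(\sigma+\lambda)^2\ \longrightarrow\ (1+c^2L/\Psi)(L\lambda^2+\Psi).$$

In both cases the requirement fails when $w$ is close to $1$ and $\varepsilon$ is small. None of these choices depends on $d$. ∎

Thus the constants in (1.4), (1.5) and (3.7) are optimal. We next show that the quantity $1/\sqrt{1-k^2}$ in the exponent of Theorem 3.5 reflects a real difficulty. The proof uses the classical dyadic decomposition of a triangular matrix (cf. [11]).

**Theorem 4.3.** *Let $\mathcal H$ be infinite-dimensional and let $z_0\in\mathcal H$. Suppose that $0<\nu=\sqrt{1-k^2}\le1/5$ and $0<\varepsilon\le\nu^{19}$, and put $m=\lfloor1/(5\nu)\rfloor$. Consider a deterministic method that evaluates $A$ at most $2^m-2$ times and returns a point $x$. Then there is a $k$-contraction $S$ with compact convex values and $d(z_0,Fix(S))\le2$ for which at least one of the following fails:*

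$$d(x,Sx)\le\varepsilon,\qquad(1-k^2)\|x-z_0\|^2\le d(z_0,Fix(S))^2+\varepsilon. \tag{4.1}$$

*Proof.* Write $\mathcal H=\mathbb R\times E$ and $e=(1,0)$. After a translation, $z_0=(-1/c,0)$. We count the output as a final query, and may assume that the queries are $x_n=(s_n,\xi_n)$ for $1\le n<2^m$. Put $a=\nu^8$.

**Step 1: auxiliary vectors.** In an auxiliary space, take orthonormal vectors $e_B$ indexed by the proper dyadic blocks $B$ of $\{1,\dots,2^m\}$. Set

$$\pi_j=\frac a{\sqrt m}\sum_{B\ni j}e_B,\qquad\pi_*=\pi_{2^m}.$$

These vectors are linearly independent and have norm $a$. Whenever $B$ and $B'$ are the left and right halves of a block, map $e_B$ to $e_{B'}$ and $e_{B'}$ to $-e_B$. Let $J$ be the compression of this operator to the span of the $\pi_j$. Then $J$ is skew, $\|J\|\le1$, and

$$\langle J\pi_i,\pi_j\rangle=\frac{a^2}m\operatorname{sign}(j-i).$$

We embed this span isometrically into $E$ as the queries arrive. After query $j$, send the $j$-th Gram–Schmidt vector of $(\pi_i)$ to a unit vector orthogonal to the earlier images and to $\xi_1,\dots,\xi_j$. Embed the last Gram–Schmidt vector in the same way at the end, and extend $J$ by zero.

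The projection of $\xi_j$ onto the embedded span lies in the span of $\pi_1,\dots,\pi_{j-1}$. Since $\langle J\pi_i,\pi_j-\pi_*\rangle=0$ for $i<j$, we get

$$\langle J(\xi_j-\pi_*),\pi_j-\pi_*\rangle=a^2/m\ge5\nu a^2\qquad(j<2^m). \tag{4.2}$$

To treat nearby queries consistently, put $F_n(0)=0$ and

$$F_n(j)=\Big(1-\frac{\min_{i\le j}\|x_i-x_n\|}{\nu a}\Big)_+,\qquad\mu_n(j)=F_n(j)-F_n(j-1),\qquad\hat\pi_n=\sum_j\mu_n(j)\pi_j.$$

Each $\mu_n$ is a probability measure, supported on indices $j\le n$ with $\|x_j-x_n\|\le\nu a$.

For every block $B$, we have $|\mu_n(B)-\mu_{n'}(B)|\le2\|x_n-x_{n'}\|/(\nu a)$. On each level, these absolute differences sum to at most $2$. Hence

$$\|\hat\pi_n-\hat\pi_{n'}\|^2\le\frac{4a}\nu\|x_n-x_{n'}\|. \tag{4.3}$$

By skewness and (4.2), $\langle J(\xi_n-\pi_*),\hat\pi_n-\xi_n\rangle\ge5\nu a^2-2\nu a^2$. Also $\langle\xi_n-\pi_*,\xi_n-\hat\pi_n\rangle\ge-a^2$. Therefore

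$$\langle(\nu J-2\nu^2I)(\xi_n-\pi_*),\hat\pi_n-\xi_n\rangle\ge\nu^2a^2. \tag{4.4}$$

**Step 2: the answers.** Put $x_*=(c,0)$ and, for $x=(s,\xi)$,

$$\varphi(s)=k\sqrt{1+s^2}-s,\qquad\chi(x)=\Big(1-\frac{\nu^2\|x-x_*\|^2}{2a^2}\Big)_+,\qquad r(x)=\big(\varphi(s)+\nu a^2\chi(x)\big)_+.$$

The function $\chi$ is $(\sqrt2\nu/a)$-Lipschitz, and $r$ is $3$-Lipschitz. Write $\chi_n=\chi(x_n)$ and $r_n=r(x_n)$. We answer query $n$ with $A(x_n)=x_n-y_n$, where

$$v_n=\frac{2\chi_n}\nu(\hat\pi_n-\xi_n),\qquad p_n=\frac{(1,v_n)}{\|(1,v_n)\|},\qquad y_n=x_n+r_np_n.$$

If $\chi_n>0$, then $\|x_n-x_*\|\le\sqrt2a/\nu$, so $\|\hat\pi_n-\xi_n\|\le2a/\nu$ and $r_n\le3a/\nu$. Since $a\le\nu^6/25$, it follows for every $n$ that

$$\|p_n-e\|\le\|v_n\|\le\frac{4a\chi_n}{\nu^2},\qquad\frac12r_n\|v_n\|^2\le\nu a^2\chi_n. \tag{4.5}$$

**Step 3: a contraction giving these answers.** Choose a unit vector $h\in E$ orthogonal to all $\xi_n$ and $\pi_j$, and let $P$ be the projection onto $h^\perp$. Define

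$$g(s,\xi)=\Big(k\sqrt{s^2+(\langle\xi,h\rangle-1)^2},\ \ h+\pi_*+\big((1-2\nu^2)I+\nu J\big)(P\xi-\pi_*)\Big),$$

$$g_n(x)=y_n+k\|x-x_n\|e,\qquad S(x)=\operatorname{conv}\{g(x),g_1(x),\dots,g_{2^m-1}(x)\}.$$

Since $J$ is skew and $(1-2\nu^2)^2+\nu^2\le k^2$, the mapping $g$ is $k$-Lipschitz. So are the $g_n$, and hence so is $S$. The point $(0,\pi_*+h)$ is fixed by $g$, which gives

$$d(z_0,Fix(S))^2\le k^{-2}+a^2\le4. \tag{4.6}$$

Clearly $y_n\in S(x_n)$. To prove that $y_n=\mathcal P_{Sx_n}x_n$, we may assume $r_n>0$. It then suffices to check that $\langle p_n,Y-y_n\rangle\ge0$ for every generator $Y$ of $S(x_n)$.

For $Y=g(x_n)$, this follows from (4.4) and (4.5):

$$\langle(1,v_n),g(x_n)-x_n\rangle\ge\varphi(s_n)+2\nu a^2\chi_n=r_n+\nu a^2\chi_n\ge r_n\|(1,v_n)\|.$$

Now let $Y=g_i(x_n)$, and put $D=\|x_i-x_n\|$.

*Case A: $\chi_n=0$.* Then $p_n=e$ and $r_n=\varphi(s_n)$. By (4.5), $r_i\langle p_i,e\rangle\ge r_i-\nu a^2\chi_i\ge\varphi(s_i)$. Hence

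$$\langle p_n,Y-y_n\rangle\ge k\sqrt{1+s_i^2}-k\sqrt{1+s_n^2}+kD\ge0.$$

*Case B: $\chi_n>0$.* We have $\langle p_n,p_i\rangle=1-\frac12\|p_i-p_n\|^2$. Together with (4.5), this gives

$$\langle p_n,Y-y_n\rangle\ge\big(s_i-s_n+r_i-r_n+kD\big)-\frac{8a}{\nu^2}D-\frac{r_i}2\|p_i-p_n\|^2.$$

By convexity of $\varphi$, the term in parentheses is at least

$$k\Big(1-\frac{|s_n|}{\sqrt{1+s_n^2}}\Big)D-aD\ge\frac{kD}{2(1+s_n^2)}-aD\ge\Big(\frac{\nu^2}3-a\Big)D.$$

Here we used $\sqrt{1+s_n^2}\le(1+\sqrt2a)/\nu$.

Next, (4.3), (4.5) and the Lipschitz bound on $\chi$ give

$$\|p_i-p_n\|\le\|v_i-v_n\|\le\min\Big\{\frac{8a}{\nu^2},\ \frac2\nu\Big(4D+2\sqrt{aD/\nu}\Big)\Big\}.$$

Considering $D\le a/\nu$ and $D>a/\nu$ separately, we get $\|p_i-p_n\|^2\le144aD/\nu^3$. Since $r_i\le3a/\nu+3D$, these bounds imply $\frac12r_i\|p_i-p_n\|^2\le312a^2D/\nu^4$. Thus

$$\langle p_n,Y-y_n\rangle\ge\big(\nu^2/3-\nu^8-8\nu^6-312\nu^{12}\big)D\ge0.$$

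All the answers are therefore exact for $S$.

**Step 4: the output fails.** Suppose that the output $x=(s,\xi)$ satisfies $d(x,Sx)=r(x)\le\varepsilon$. The convex function $\varphi$ has $\varphi(c)=0$ and $\varphi'(c)=-\nu^2$. Hence $\nu^2(s-c)\ge\nu a^2\chi(x)-\varepsilon$. Using $c+1/c=1/(k\nu)$ and the definition of $\chi$, we obtain

$$\nu^2\|x-z_0\|^2=\frac1{k^2}+\frac{2\nu}k(s-c)+\nu^2\|x-x_*\|^2\ge\frac1{k^2}+2a^2-\frac{2\varepsilon}{k\nu}.$$

Since $\varepsilon\le\nu^3a^2$, the right side exceeds $k^{-2}+a^2+\varepsilon$. By (4.6), the second inequality in (4.1) fails. ∎

Finally, we show that convexity of the values is essential in Corollary 3.6.

**Example 4.4.** Let $\mathcal H=\mathbb R^d$, $w\in(0,1)$ and $\rho_0=(1+k)/(1-k)$. For a unit vector $h$, define

$$S_*(x)=\big\{te:\ \|e\|=1,\ \min\{\rho_0,\,1+kw+k\langle x,e\rangle_+\}\le t\le\rho_0\big\},$$

$$S_h(x)=S_*(x)\cup\big\{\min\{\rho_0,\,1+k\|x-h\|\}\,h\big\}.$$

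Then $S_h$ is a compact-valued $k$-contraction, and $h\in Fix(S_h)$.

Choose $\delta>0$ with $w^2+\delta^2\le1-\delta$. If $\langle x,h\rangle\le\delta\|x\|$, then

$$\|x-h\|\ge\sqrt{(1-\delta)(1+\|x\|^2)}\ge w+\delta\|x\|,$$

so $S_h(x)=S_*(x)$. For fixed $x$ and uniform $h$, the exceptional event has probability at most $(1-\delta^2)^{(d-1)/2}$.

On the other hand, $d(x,S_*x)\le\varepsilon$ forces $\|x\|\ge(1+kw-\varepsilon)/(1-k)$. Arguing as in Theorem 4.2, we conclude that any factor below $\rho_0$ for the nearest fixed point requires exponentially many evaluations in $d$. By (1.3), the factor $\rho_0$ is attained.

**Table 1.** Optimal dimension-free factors for the nearest fixed point of a $k$-contraction.

| Values of $S$ | Factor | $k=0.1$ | $k=0.5$ | $k=0.9$ | $k=0.99$ |
|---|---|---|---|---|---|
| Compact | $(1+k)/(1-k)$ | 1.222 | 3 | 19 | 199 |
| Closed, bounded, convex | $1/\sqrt{1-k^2}$ | 1.005 | 1.155 | 2.294 | 7.089 |

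**Remark 4.5.**

(1) For $\varepsilon=\nu^{19}$ and $d(z_0,Fix(S))\le2$, Corollary 3.6 achieves (4.1) with $\exp(O(\nu^{-1}\log(1/\nu)))$ evaluations. Theorem 4.3 shows that deterministic methods need $\exp(\Omega(\nu^{-1}))$. At this accuracy, the two exponents differ only by a logarithmic factor.

(2) Take Example 4.1(a) with $\eta=0$, $U=I$ and $\Phi=\frac12\|\cdot\|^2$. Start the scheme of [1] at the origin and choose nearest points in the values. Its iterates remain on the axis $\xi=0$, while the solution is $(0,h)$. So [1, Theorem 3.4] needs an additional hypothesis, even for a nonexpansive mapping with a convex fixed point set.

## 5. Conclusions

We have determined the optimal dimension-free constants in the trade-offs (1.4) and (1.5) for strongly convex minimization over split equilibrium and convex-valued fixed point constraints. Hybrid steepest-descent schemes attain them without the endpoint condition, demiclosedness or compactness. For one convex-valued $k$-contraction, the optimal approximation ratio for $\Phi-\min\Phi$ is

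$$1+\frac L\Psi\cdot\frac{k^2}{1-k^2}.$$

The numerical constants in the evaluation counts are not optimized, and we make no claim about practical speed. The best power of $1/\varepsilon$ for fixed $k$, and the best rate in Corollary 3.7, remain to be determined.
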